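# Concepts without Sparsity: Identifying the Mediators of LM Behavior from Few and Corrupted Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal et al. (2025) propose to recover the $d$ discrete concepts that mediate a language model's behavior from $m$ behavior classes. Their guarantee requires $m>d$, exact behavior probabilities, and, for every concept, two behaviors that differ in that concept alone. We remove all three requirements. Under explicit margin and coverage conditions, the smallest well-separated logit-linear model that fits the data identifies the concepts for every $m\ge2$. The number of concepts, their values and their joint distribution may all be unknown. For concepts with boundedly many values, $O(d\log^2 d)$ random prompts suffice, even if an adversary corrupts a constant fraction of them. The number of prompts is optimal up to logarithms, and the tolerated fraction is sharp. With two behaviors and random weights, $O(d^2)$ prompts bring the required precision down to the optimal $O(d)$ bits per prompt. We also show that the original contrastive objective can prefer entangled representations, and that sparsity is neither necessary nor sufficient for identification.

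## 1 Introduction

An explanation of a language model (LM) in terms of concepts is only trustworthy if the data determine those concepts. The following example shows the situation we want to cover.

**Example 1 (Refusal).** An LM either refuses or answers a prompt. Its log-odds of refusing are a weighted sum of many graded properties of the prompt, such as harmfulness, specificity and fictional framing. These properties are correlated, and nobody has listed them. Any two prompts in the dataset differ in many of them. A few prompts, such as jailbreaks, do not follow the rule at all.

Goyal et al. (2025) study this kind of logit-linear model. Their main theorem states that a contrastive objective recovers the concepts up to permutation and scaling, provided each concept is a *1-sparse causal differentiating concept*. This means that changing it is necessary and sufficient to pass between some two behavior groups. Their proof also needs more behaviors than concepts. They leave the extension to $p$-sparse changes open. Example 1 violates the sparsity condition, the condition on the number of behaviors, and exact logit-linearity.

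We use the discreteness of the concepts in place of sparsity. A linear map on $\mathbb R^d$ with one output has a large kernel, but it can still separate the integer combinations of finitely many concept values. Additive relations among concept vectors can then be read from the log-odds, and we show that these relations determine the concepts.

Our contributions are as follows. (1) We prove identification with no sparsity assumption and any $m\ge2$, under a coverage condition that is also necessary for binary concepts (Theorem 2). (2) We give finite-sample guarantees for dependent concepts under adversarial noise and corruption (Theorem 3), with lower bounds on corruption, sample size and precision (Theorem 4). (3) We give a counterexample to the main theorem of Goyal et al. as stated, which shows why a different objective is needed (Proposition 1).

## 2 Problem setting

Each prompt $\mathbf x$ has activations $g(\mathbf x)$, which determine a concept vector $\mathbf z$ in the grid
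$$\mathcal Z=A_1\times\dots\times A_d,\qquad A_r\subset\mathbb R,\qquad 2\le|A_r|\le q .$$
The learner knows the bound $q$, but not $d\ge1$ or the alphabets $A_r$. Superscripts index concepts and subscripts index prompts.

There are $m\ge2$ behaviors. Put $k=m-1$. For each of $n$ prompts we record an approximation $\tilde{\mathbf u}_i\in\mathbb R^k$ to the log-odds $\log\big(p(c\mid\mathbf x_i)/p(m\mid\mathbf x_i)\big)$, $c=1,\dots,k$.

A *model* is a triple $\theta=(\mathcal Z,W,\mathbf b)$, where $W\in\mathbb R^{k\times d}$ has columns $\mathbf w_r$. It predicts the log-odds $u(\mathbf z)=W\mathbf z+\mathbf b$. Hats mark the corresponding objects of a learned model. All norms are maximum norms.

**Problem.** We want an encoder $\hat{\mathbf z}=\tau(g(\mathbf x))$ whose coordinates match the true concepts. As in Goyal et al., $\tau$ is unrestricted, so on the training prompts it amounts to a list of codes $\hat{\mathbf z}_1,\dots,\hat{\mathbf z}_n$.

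**Key idea.** Exchanging some concept values between two vectors leaves their sum unchanged. Two well-separated models with the same log-odds must agree on all such identities, and this forces their axes to agree.

## 3 Learning concepts without sparsity

Our first assumption relaxes the logit-linearity of Goyal et al., which is the case $\varepsilon=\eta=0$.

**Assumption 1.** There is a model $\theta$ such that $\|\tilde{\mathbf u}_i-u(\mathbf z_i)\|\le\varepsilon$ for all but at most $\eta n$ indices $i$. We call a prompt satisfying this inequality *clean*. The errors and the exceptional indices may be chosen by an adversary who sees the whole sample.

**Definition 1.** The **margin of order $H$** of a model is
$$\gamma_H(\theta)=\min\Big\{\|W\mathbf v\|:\ \mathbf v=\sum_{j=1}^H(\mathbf a_j-\mathbf a'_j)\ne0,\ \ \mathbf a_j,\mathbf a'_j\in\mathcal Z\Big\}.$$

Equivalently, $\mathbf v$ ranges over the nonzero integer combinations of grid points whose coefficients have sum $0$ and absolute sum at most $2H$. Margins are nonincreasing in $H$. They are all positive if $W$ has rank $d$. They are also all positive for almost every $W$, even when $k=1$, because only countably many $\mathbf v$ occur.

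We need a convention that stops two concepts from being counted as one. Write $D(X)=X+X-X-X$ for a finite set $X\subset\mathbb R$.

**Definition 2.** An alphabet $A$ is **composite** if $A=X+Y$ with $|X|,|Y|\ge2$ and $D(X)\cap D(Y)=\{0\}$. Otherwise it is **prime**. A model is **reduced** if all its alphabets are prime. When $\varepsilon=0$ we also allow a second convention, under which a model is reduced if no two columns of $W$ are parallel. The same convention applies to the true and learned models.

In a composite alphabet each element splits uniquely, so $|A|=|X||Y|$. Alphabets with two or three values are therefore prime. So are equally spaced alphabets: their $X$-components would form an arithmetic progression, and hence be all equal or all distinct.

**Assumption 2.** The true model $\theta$ is reduced.

Next we describe what the data must cover. A function on $\mathcal Z$ is *additive* if it has the form $f(\mathbf z)=\sum_r f_r(z^r)$.

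**Definition 3.** A set $S\subseteq\mathcal Z$ is **faithful** if every real additive function with $|f(S)|\le q$ satisfies $f(\mathcal Z)=f(S)$. For a positive integer $h$, it has **reach at most $h$** if there is an integer $N\ge1$ such that every $\mathbf z\in\mathcal Z$ can be written as
$$N\mathbf z=\sum_{\mathbf s\in S}c_{\mathbf s}\mathbf s,\qquad c_{\mathbf s}\in\mathbb Z,\qquad \sum c_{\mathbf s}=N,\qquad\sum|c_{\mathbf s}|\le h .$$

The whole grid is faithful and has reach $1$. Section 4 shows that very small random subsets are faithful and have polynomial reach.

**Method.** Given parameters $H$ and $\kappa$, the learner searches over reduced models $\hat\theta$ with alphabets of size at most $q$, and over codes $\hat{\mathbf z}_i\in\hat{\mathcal Z}$. It solves
$$\min\ |\hat{\mathcal Z}|\quad\text{subject to}\quad\gamma_H(\hat\theta)>\kappa,\qquad \#\{i:\|\hat u(\hat{\mathbf z}_i)-\tilde{\mathbf u}_i\|>\varepsilon\}\le\eta n.\tag{1}$$
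For $\varepsilon=\eta=0$, the last constraint says that the cross-entropy against the LM's behavior probabilities is minimal on every training prompt. When $\varepsilon=0$, the *exact version* of (1) replaces the margin constraint by $\gamma_H(\hat\theta)>0$ for every $H$.

For a feasible point of (1), let $I$ be the set of indices that are both clean and fitted within $\varepsilon$. Let $S=\{\mathbf z_i:i\in I\}$. Then
$$|I|\ge(1-2\eta)n,\qquad\|\hat u(\hat{\mathbf z}_i)-u(\mathbf z_i)\|\le2\varepsilon\quad(i\in I).\tag{2}$$
If $\eta=0$, then $S$ is the set of all concept vectors in the data.

**Definition 4.** A map $\Phi:\mathcal Z\to\hat{\mathcal Z}$ is a **relabeling** if $\hat d=d$ and $\Phi(\mathbf z)^{\pi(r)}=\phi_r(z^r)$ for a permutation $\pi$ and bijections $\phi_r:A_r\to\hat A_{\pi(r)}$. A solution **identifies the concepts with accuracy $\rho$** if some relabeling satisfies
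$$\hat{\mathbf z}_i=\Phi(\mathbf z_i)\quad(i\in I),\qquad\|\hat u(\Phi(\mathbf z))-u(\mathbf z)\|\le\rho\quad(\mathbf z\in\mathcal Z).\tag{3}$$

Disentanglement is thus exact even under noise. Varying one coordinate in (3) shows that $\phi_r$ is within $2\rho/\|\hat{\mathbf w}_{\pi(r)}\|$ of an affine function. Accuracy $0$ therefore gives identification up to permutation, scaling and shift.

**Theorem 1.** *Suppose Assumption 1 holds, and take a feasible point of* (1) *with $H=2h$ and $\kappa=8h\varepsilon$. If $S$ has reach at most $h$, then some map $\Phi:\mathcal Z\to\mathbb R^{\hat d}$ with additive coordinates satisfies* (3) *with $\rho=2h\varepsilon$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\gamma_{2h}(\theta)>8h\varepsilon$. Take any solution of* (1) *with $H=2h$ and $\kappa=8h\varepsilon$. If $S$ is faithful and has reach at most $h$, the solution identifies the concepts with accuracy $2h\varepsilon$. Every faithful set has reach at most $(qd+1)!$.*

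**Corollary 1.** *Suppose Assumption 1 holds with $\varepsilon=\eta=0$ and the data are faithful. Every solution of the exact version of* (1) *identifies the concepts up to permutation, scaling and shift in each of the following cases:*

1. *$W$ has rank $d$ (second convention);*
2. *$m\ge3$ and $W$ lies outside a null set (second convention);*
3. *$m\ge2$, the alphabets are prime, and $W$ lies outside a null set (first convention).*

Case 1 contains the setting in which Goyal et al. carry out their proof: a full-rank predictor on a product grid. It holds however many concepts differentiate the behavior groups, so it covers $p$-sparse changes for every $p$.

Theorem 1 takes the place of affine identifiability. It transfers integer relations from the true concepts to the learned ones. For Theorem 2, faithfulness keeps the resulting map inside the learned grid, and minimality makes it a bijection. A unique factorization argument then aligns the axes. All proofs are in Appendix A.

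## 4 Results for random and corrupted prompts

Now let $\mathbf z_1,\dots,\mathbf z_n$ be independent draws from an unknown law $\mu$. For $T\subseteq\{1,\dots,d\}$, a *$T$-fiber* is a subset of $\mathcal Z$ obtained by fixing the concepts outside $T$ and letting those in $T$ take all their values.

**Assumption 3.** The law $\mu$ has **overlap** $\beta>0$: for every $T$ with $|T|\le q$,
$$\sum_{T\text{-fibers }E}\ \min_{\mathbf z\in E}\mu(\mathbf z)\ \ge\ \beta .$$

Suppose, for example, that every value of every concept has conditional probability at least $\alpha$ given the other concepts. Then the chain rule gives overlap $\alpha^q$, whatever $d$ is. Mixing such a law with an arbitrary one only multiplies this bound by its mixture weight. Assumption 3 requires neither independence nor full support, and it does not involve the behavior groups.

**Theorem 3.** *Suppose Assumptions 1–3 hold with $\Delta=\beta-2\eta>0$, and let $0<\delta<1/2$. Choose either row below, where $h=1+2d\lceil3qd\log_2(2qd)\rceil$.*

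| | Number of prompts $n$, at least | $H$ | $\kappa$ | $\rho$ |
|---|---|---|---|---|
| (a) | $C\Delta^{-2}\big(qd\log^2(qd/\Delta)+\log(1/\delta)\big)$ | $2h$ | $8h\varepsilon$ | $2h\varepsilon$ |
| (b) | $C_q\Delta^{-2}\big(md(d+\log m)+\log(1/\delta)\big)$ | $2$ | $14d\varepsilon$ | $6d\varepsilon$ |

*Here $C$ is absolute and $C_q$ depends only on $q$. If $\gamma_H(\theta)>\kappa$, then with probability at least $1-\delta$ every solution of* (1) *identifies the concepts with accuracy $\rho$. On the same event, the rule $\arg\min_{\mathbf y\in\hat{\mathcal Z}}\|\hat u(\mathbf y)-\tilde{\mathbf u}\|$ returns $\Phi(\mathbf z)$ for every clean prompt, seen or unseen.*

Any known upper bound can replace $d$ throughout the statement. The margin conditions translate into numerical precision as follows.

**Corollary 2.** *Suppose the alphabets consist of integers, the entries of $W$ are independent and uniform on $[-1,1]$, and $\varepsilon=2^{-\ell}$. With probability at least $1-\delta$, the margin condition of the respective row of Theorem 3 holds if*
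$$\text{(a)}\quad k\big(\ell-\log_2(8h)\big)\ge qd\log_2(4h+1)+\log_2(1/\delta),$$
$$\text{(b)}\quad k\big(\ell-\log_2(14d)\big)\ge qd\log_25+\log_2(1/\delta).$$

Fix $q$, $\Delta$ and $\delta$. With two behaviors, $O(d\log^2d)$ prompts at $O(d\log d)$ bits suffice, and so do $O(d^2)$ prompts at $O(d)$ bits. With about $d/\log d$ behaviors, row (b) tolerates noise that is inverse polynomial in $d$.

## 5 Comparison to the contrastive objective

Besides cross-entropy, Goyal et al. minimize
$$\sum_{c<c'}\ \min_{\mathbf x_i\in C_c,\ \mathbf x_j\in C_{c'}}\|\hat{\mathbf z}_j-\hat{\mathbf z}_i-\hat{\boldsymbol\delta}_{cc'}\|_2^2\tag{4}$$
over encoders and 1-sparse shifts $\hat{\boldsymbol\delta}_{cc'}$ that span $\mathbb R^d$. Their definitions treat the behavior group $C_c$ of a prompt as deterministic. We take it to be the most likely behavior.

**Proposition 1.** *There is a model with $d=2$, $m=4$ and full support that satisfies both assumptions of Goyal et al. and has the following property. Encoders minimizing both cross-entropy and* (4) *exist, and none of them recovers the concepts up to permutation, scaling and shift.*

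Corollary 1 does identify the concepts in this model.

Without a coverage condition, no other objective can rescue a guarantee based on sparsity. Consider the supports
$$\{000,100,010,001\},\qquad\{000,100,110,111\},\qquad\{000,110,101,011\},$$
with each point forming its own behavior group. In the first two, each concept is the sole difference between some pair of groups. The third is the overlapping 2-sparse pattern from Appendix C of Goyal et al. The three sets are related by invertible linear maps, so they can produce identical log-odds. Yet their concepts split the four groups in different ways.

Sparse pairs are also unnecessary. For uniform binary concepts, Hoeffding's inequality shows that all pairs of training prompts differ in at least $d/3$ concepts with probability at least $1-n^2e^{-d/18}$. For large $d$, Theorem 3 therefore succeeds on datasets that contain no sparse change.

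## 6 Sensitivity to assumptions

**Corruption, sample size and precision.** Nothing is assumed about the structure of $g$, so our lower bounds concern methods that learn from the log-odds.

**Theorem 4.** *Let the concepts be binary, with $d\ge2$ and $m\ge2$.*

1. *Let $0<\beta\le1/4$, $\eta>\beta/2$ and $\varepsilon=0$. There are two instances satisfying Assumptions 1–3, with all margins positive, such that every method fails to identify the concepts with accuracy $0$ on one of them with probability at least $1/2-o(1)$ as $n\to\infty$.*
2. *If $n\le d$, the log-odds do not determine $W$, even when $\varepsilon=\eta=0$ and the $\mathbf z_i$ are revealed.*
3. *Let $\mu$ be uniform and let $W$ have entries in $[-1,1]$. Suppose a rule recovers $\mathbf z$ with probability at least $1/2$ from its log-odds rounded to multiples of $2\varepsilon$. Then $k\log_2\big(d/(2\varepsilon)+2\big)\ge d-1$, even if the rule knows $\theta$.*

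The condition $\eta<\beta/2$ in Theorem 3 is therefore sharp. For uniform binary concepts the threshold is $1/8$ for every $d\ge2$. Row (a) has optimal dependence on $d$ up to logarithms. When $k=o(d/\log d)$, the total precision $k\ell=O(d)$ of row (b) is optimal up to a constant factor.

**Coverage.** For binary concepts, faithfulness is exactly the right condition.

**Proposition 2.** *Let $q=2$ and $\varepsilon=\eta=0$, and suppose all margins of $\theta$ are positive. Under the first convention, every solution of the exact version of* (1) *identifies the concepts if and only if the data are faithful.*

**Order of the margin.** Row (b) uses order $2$, and order $1$ would not suffice. On $\{0,1\}\times\{0,1,2\}$, the log-odds $z^1+2z^2$ and $3z^1+z^2$ both take each value in $\{0,\dots,5\}$ once. Both models have prime alphabets and $\gamma_1=1$. The binary concept is the parity of the log-odds in the first model, and records whether they are at least $3$ in the second.

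## 7 Related work

**Causal representation learning.** Linear identifiability of softmax models requires more classes than latent dimensions (Roeder et al., 2021). Sparsity then removes the linear ambiguity, using paired perturbations (Ahuja et al., 2022; Joshi et al., 2025), multiple tasks (Lachapelle et al., 2023), or behavior groups (Goyal et al., 2025). Product supports are another known source of axis alignment (Wang and Jordan, 2021; Ahuja et al., 2023). The full-rank, full-grid case of Corollary 1 is a discrete form of that principle, and we do not claim that case as new.

**Discrete latent factors.** Slawski et al. (2013) relate uniqueness of binary factorizations to the binary vectors in an affine hull. Faithfulness extends that criterion to unknown alphabets. Gu et al. (2026) recover binary features efficiently, given full-rank loadings and pure feature profiles. Zhang et al. (2026) identify discrete causal variables from the pattern in which many measurements share them.

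Separation from a single mixture goes back at least to Diamantaras and Chassioti (2000). Behr and Munk (2017a) characterize it for a known alphabet and also treat an unknown number of sources. Their alphabet separation boundary is our $\gamma_1$. Their explicit sufficient condition asks for $d$ prescribed source vectors to occur, which takes exponentially many uniform samples. Behr and Munk (2017b) treat noise under a separability condition of that kind. Theorem 3 allows unknown alphabets and corruption, with nearly linear sample size.

**Hidden subset sums and additive structure.** Nguyen and Stern (1999) expose hidden binary coefficients through short integer relations, and Theorem 1 uses the same idea. Coron and Gini (2022) give a provable polynomial-time algorithm for random coefficients and exact modular data. Our results allow dependence, noise and corruption, but do not match their running time.

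Reach is adapted from the short representations of unit vectors used by Kuperberg et al. (2012) and Aggarwal and Regev (2013). Our bound on it combines the latter's pigeonhole argument with sample compression (Littlestone and Warmuth, 1986). The maps in our proofs are Freiman homomorphisms (Tao and Vu, 2006). Lemma 1 is analogous to unique factorization of Cartesian graph products (Sabidussi, 1960). The proof of Theorem 3(b) follows the self-correction idea of Blum et al. (1993).

## 8 Discussion and conclusion

For discrete concepts, identifiability does not depend on sparse differences between behaviors. A margin and adequate coverage suffice, with as few as two behaviors and with a constant fraction of prompts violating the model.

There are three main limitations. Program (1) is combinatorial, and we give neither an efficient algorithm nor experiments. The overlap $\beta$ can be exponentially small in $q$, so the sample bounds suit concepts with few levels. Finally, with few behaviors the clean prompts must be logit-linear to high precision, a cost that Theorem 4 shows is unavoidable. Whether $O(d)$ prompts and $O(d)$ bits suffice simultaneously is a question we leave open.

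## A Proofs

A map $\Phi$ *preserves parallelograms* if
$$\mathbf a_1+\mathbf a_2=\mathbf a_3+\mathbf a_4\quad\Longrightarrow\quad\Phi(\mathbf a_1)+\Phi(\mathbf a_2)=\Phi(\mathbf a_3)+\Phi(\mathbf a_4).$$
On a grid, such a map is additive. Indeed, the effect of changing one coordinate does not depend on the other coordinates, and we can change them one at a time.

Whenever the true model is feasible, (1) has a solution, and every solution satisfies $|\hat{\mathcal Z}|\le|\mathcal Z|$. Theorems 2 and 3 use optimality only through this inequality.

### Unique factorization

**Lemma 1.** *Let $\theta$ and $\hat\theta$ be reduced, with $|\hat{\mathcal Z}|\le|\mathcal Z|$. Suppose that $\Phi:\mathcal Z\to\hat{\mathcal Z}$ and $\mathbf t\in\mathbb R^k$ satisfy*
$$\|\hat u(\Phi(\mathbf z))-u(\mathbf z)-\mathbf t\|\le\rho\quad(\mathbf z\in\mathcal Z),\qquad\min\{\gamma_2(\theta),\gamma_2(\hat\theta)\}>4\rho .$$
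*Under the second convention, assume also that $\rho=0$. Then $\Phi$ is a relabeling.*

*Proof.* For four grid points, put $\mathbf v=\mathbf a_1+\mathbf a_2-\mathbf a_3-\mathbf a_4$, and let $\hat{\mathbf v}$ be the same combination of their images. Then $\|W\mathbf v-\hat W\hat{\mathbf v}\|\le4\rho$, so the margins give
$$\mathbf v=0\iff\hat{\mathbf v}=0.$$
Taking $\mathbf a_2=\mathbf a_4$ shows that $\Phi$ is injective, and hence bijective. Both $\Phi$ and $\Psi=\Phi^{-1}$ preserve parallelograms.

Translate the two grids so that $\min A_r=0$ for all $r$ and $\Phi(0)=0$. This affects neither margins nor reducedness. By additivity,
$$\Phi(\mathbf z)=\sum_r\Phi(z^r\mathbf e_r),\qquad\Psi(\mathbf y)=\sum_s\Psi(y^s\mathbf e_s).$$

Fix $r$ and define $A_{rs}=\{a\in A_r:\Phi(a\mathbf e_r)\in\mathbb R\mathbf e_s\}$. Each of these sets contains $0$. For $a\in A_r$ and $\mathbf y=\Phi(a\mathbf e_r)$, we have $a\mathbf e_r=\sum_s\Psi(y^s\mathbf e_s)$. All summands have nonnegative entries, so each lies on the $r$-th axis. The $s$-th summand therefore equals $a_s\mathbf e_r$ with $a_s\in A_{rs}$.

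Conversely, given $a_s\in A_{rs}$ for every $s$, the point $\sum_s\Phi(a_s\mathbf e_r)$ lies in $\hat{\mathcal Z}$, and $\Psi$ maps it to $(\sum_sa_s)\mathbf e_r$. Hence
$$A_r=\sum_sA_{rs},\qquad\Phi\Big(\sum_sa_s\mathbf e_r\Big)=\sum_s\Phi(a_s\mathbf e_r).\tag{5}$$

*First convention.* Choose $s$ with $|A_{rs}|\ge2$, and put $X=A_{rs}$ and $Y=\sum_{s'\ne s}A_{rs'}$. Suppose
$$x_1+x_2-x_3-x_4=y_3+y_4-y_1-y_2,\qquad x_j\in X,\ y_j\in Y.$$
The four points $(x_j+y_j)\mathbf e_r$ then form a parallelogram. Apply $\Phi$ and keep coordinate $s$. By (5), the points $\Phi(x_j\mathbf e_r)$ form a parallelogram, and applying $\Psi$ gives $x_1+x_2=x_3+x_4$. Thus $D(X)\cap D(Y)=\{0\}$. Since $A_r$ is prime, $Y=\{0\}$.

It follows that $\Phi(a\mathbf e_r)=\phi_r(a)\mathbf e_{\pi(r)}$ for some index $\pi(r)$ and some injective $\phi_r$. Since $\Phi$ is onto,
$$\hat A_s=\sum_{r:\pi(r)=s}\phi_r(A_r).$$
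This sum has at least one term because $|\hat A_s|\ge2$. Suppose it has more. Take $X=\phi_r(A_r)$ for one of its terms, and let $Y$ be the sum of the others. Coordinate $r$ of $\Psi((x+y)\mathbf e_s)$ is $\phi_r^{-1}(x)$. The preceding argument, with $\Phi$ and $\Psi$ exchanged, gives $D(X)\cap D(Y)=\{0\}$. This contradicts the primality of $\hat A_s$. Hence $\pi$ is a permutation and each $\phi_r$ is a bijection onto $\hat A_{\pi(r)}$.

*Second convention.* Here $\hat W\Phi(\mathbf z)=W\mathbf z$, and all columns are nonzero because the margins are positive. If $|A_{rs}|\ge2$, then $\mathbf w_r$ is parallel to $\hat{\mathbf w}_s$. As both models are reduced, each $r$ is matched in this way to at most one $s$, and each $s$ to at most one $r$. Every $r$ is matched by (5), and every $s$ is matched because $\Phi$ is onto. So $\Phi$ is a relabeling. ∎

### Proof of Theorem 1

For each $\mathbf z$, fix a representation $N\mathbf z=\sum_{i\in I}c_i(\mathbf z)\mathbf z_i$ as in Definition 3. Note that $N\le h$. Define
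$$\Phi(\mathbf z)=\frac1N\sum_{i\in I}c_i(\mathbf z)\hat{\mathbf z}_i .$$
The maps $u$ and $\hat u$ are affine and the coefficients sum to $N$, so (2) gives
$$N\|\hat u(\Phi(\mathbf z))-u(\mathbf z)\|\le2h\varepsilon.\tag{6}$$

Suppose $\mathbf a_1+\mathbf a_2=\mathbf a_3+\mathbf a_4$, and put
$$\hat{\mathbf v}=N\big(\Phi(\mathbf a_1)+\Phi(\mathbf a_2)-\Phi(\mathbf a_3)-\Phi(\mathbf a_4)\big).$$
This is an integer combination of points of $\hat{\mathcal Z}$ whose coefficients have sum $0$ and absolute sum at most $4h$. By (6), $\|\hat W\hat{\mathbf v}\|\le8h\varepsilon<\gamma_{2h}(\hat\theta)$. Hence $\hat{\mathbf v}=0$, and $\Phi$ is additive.

For $i\in I$, the vector $N(\Phi(\mathbf z_i)-\hat{\mathbf z}_i)$ is a combination of the same kind, with absolute sum at most $2h$. By (2) and (6), its image under $\hat W$ has norm at most $4h\varepsilon$. It therefore vanishes too. ∎

### Proof of Theorem 2 and Corollary 1

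The true model is feasible, so $|\hat{\mathcal Z}|\le|\mathcal Z|$. Take $\Phi$ from Theorem 1. Its $s$-th coordinate is additive and maps $S$ into $\hat A_s$, which has at most $q$ elements. By faithfulness, it maps all of $\mathcal Z$ into $\hat A_s$. Thus $\Phi(\mathcal Z)\subseteq\hat{\mathcal Z}$. Both margins of order $2$ exceed $8h\varepsilon$, so Lemma 1 applies with $\rho=2h\varepsilon$ and $\mathbf t=0$.

For the bound on reach, let $\chi(\mathbf z)$ be the 0/1 vector of the indicators of $z^r=a$, over all $r$ and $a\in A_r$. Additive functions are exactly the linear functionals of $\chi$. If $S$ is faithful, a functional that vanishes on $\chi(S)$ vanishes on $\chi(\mathcal Z)$. So the two sets have the same span.

Choose a basis $\chi(\mathbf s_1),\dots,\chi(\mathbf s_t)$ of this span from $\chi(S)$, where $t\le qd$. Choose a nonsingular $t\times t$ submatrix of the basis matrix, and let $N$ be the absolute value of its determinant. Cramer's rule gives
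$$N\chi(\mathbf z)=\sum_jc_j\chi(\mathbf s_j),\qquad c_j\in\mathbb Z,\quad|c_j|\le t!.$$
Both $\mathbf z$ and the constant $1$ are linear in $\chi(\mathbf z)$. The reach is therefore at most $t\cdot t!\le(qd+1)!$.

In each case of Corollary 1, the true model is reduced and all its margins are positive. In case 2 this uses the fact that parallel columns form a null set when $k\ge2$. The argument above then applies with $\varepsilon=0$ and $h=(qd+1)!$. ∎

### Proof of Theorem 3

We use two published results.

- **Uniform convergence** (Anthony and Bartlett, 1999, Chapter 4). For a family of subsets of a finite set with VC dimension at most $V$, suppose $n\ge C_0\Delta^{-2}(V+\log(1/\delta))$, where $C_0$ is absolute and $\delta<1/2$. With probability at least $1-\delta$, every set in the family has empirical frequency within $\Delta/2$ of its probability.
- **Polynomial families** (Goldberg and Jerrum, 1995, Theorem 2.2). Suppose a family has $P$ real parameters, and membership is a fixed Boolean combination of $M$ polynomial equations or inequalities of degree at most $2$ in the parameters and the point. Then its VC dimension is at most $2P\log_2(16eM)$.

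We also use two elementary facts.

**(F1)** If $\mu(G)>1-\beta$, then $G$ contains a $T$-fiber for every $|T|\le q$. Otherwise its complement meets every $T$-fiber for some such $T$, and so has mass at least $\beta$.

**(F2)** A sum of $q$ nonconstant real functions of separate variables takes at least $q+1$ values. To see this, move the summands from their minima to their maxima one at a time.

**Row (a).** We show that, with probability at least $1-\delta$, every index set $I$ with $|I|\ge(1-2\eta)n$ gives a faithful set $S$ of reach at most $h$. Theorem 2 then applies to every solution, whatever the adversary does.

*Faithfulness.* Consider the sets $f^{-1}(B)$ with $f$ additive and $1\le|B|\le q$. In terms of $\chi(\mathbf z)$, they are defined by $q$ equations in at most $qd+q$ parameters. Their VC dimension is therefore $O(qd\log q)$. With probability at least $1-\delta/2$, each such set with empirical frequency at least $1-2\eta$ has mass greater than $1-\beta$.

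Suppose $|f(S)|\le q$. Then $G=f^{-1}(f(S))$ has mass greater than $1-\beta$. Let $T$ be the set of indices $r$ for which $f_r$ is nonconstant. If $|T|\ge q$, apply (F1) and (F2) to $q$ of these indices. This gives $q+1$ values of $f$ on $G$, which is impossible. So $|T|<q$, and $G$ contains a $T$-fiber. On that fiber $f$ takes all its values, so $f(\mathcal Z)=f(S)$.

*Reach.* Put $L=\lceil3qd\log_2(2qd)\rceil$. For an index set $J$ with $|J|\le L$, define
$$G_J=\Big\{\mathbf z\in\mathcal Z:\ (\mathbf z,1)=\sum_{j\in J}c_j(\mathbf z_j,1)\text{ for some }c_j\in\{-1,0,1\}\Big\}.$$
Fix $J$, condition on the draws in $J$, and suppose $\mu(G_J)\le1-\beta$. For $C$ large enough, $L\le\Delta n/2$. The expected number of remaining draws outside $G_J$ is then at least
$$\beta(n-L)\ge2\eta n+\Delta n/2.$$
By Hoeffding's inequality, this number is at most $2\eta n$ with probability at most $e^{-\Delta^2n/2}$. There are at most $(n+1)^L$ sets $J$, and the sample size in row (a) makes $(n+1)^Le^{-\Delta^2n/2}\le\delta/2$. So, with probability at least $1-\delta/2$, each $G_J$ with empirical frequency at least $1-2\eta$ has mass greater than $1-\beta$.

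Now choose a maximal $J\subseteq I$ such that the vectors $(\mathbf z_j,1)$, $j\in J$, have distinct subset sums. A subset sum is determined by the number of times each concept takes each value. Hence
$$2^{|J|}\le(|J|+1)^{qd}.$$
The function $x/\log_2(x+1)$ is increasing. It exceeds $qd$ at $x=3qd\log_2(2qd)$, because there $x+1\le3(qd)^2+1<(2qd)^3$. Thus $|J|\le L$.

Adding any $i\in I\setminus J$ to $J$ creates two distinct subsets with equal sums, exactly one of which contains $i$. Therefore $S\subseteq G_J$, and so $\mu(G_J)>1-\beta$. By (F1), $G_J$ contains an $\{r\}$-fiber for each $r$.

Subtracting two points of this fiber writes any $(a-a')\mathbf e_r$, with $a,a'\in A_r$, as an integer combination of $S$. Its coefficients have sum $0$ and absolute sum at most $2L$. For any $i\in I$, the identity
$$\mathbf z=\mathbf z_i+\sum_r(z^r-z_i^r)\mathbf e_r$$
now gives reach at most $1+2dL=h$, with $N=1$.

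**Row (b).** For a solution $\hat\theta$, let
$$G=\{\mathbf z\in\mathcal Z:\ \|\hat u(\mathbf y)-u(\mathbf z)\|\le2\varepsilon\text{ for some }\mathbf y\in\hat{\mathcal Z}\}.$$

*The set $G$ is large.* Since $2^{\hat d}\le|\hat{\mathcal Z}|\le q^d$, we have $\hat d\le d_0=\lfloor d\log_2q\rfloor$. By adding zero columns and repeating alphabet values, every such model can be described with $d_0(q+k)+k$ real parameters. Membership in $G$ is then a Boolean combination of $2kq^{d_0}$ inequalities of degree at most $2$.

The possible sets $G$ therefore have VC dimension $O_q(md(d+\log m))$. By (2), $G$ has empirical frequency at least $1-2\eta$. With probability at least $1-\delta$, we thus have $\mu(G)>1-\beta$ for every solution. Assume this from now on.

*A local map.* For $\mathbf z\in G$, the point $\mathbf y$ in the definition of $G$ is unique, because $\gamma_1(\hat\theta)>4\varepsilon$. Call it $F(\mathbf z)$. Then $F(\mathbf z_i)=\hat{\mathbf z}_i$ for $i\in I$. Since $\gamma_2(\hat\theta)>8\varepsilon$, the map $F$ preserves parallelograms contained in $G$.

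For each $r$, use (F1) to choose an $\{r\}$-fiber in $G$. Let $\mathbf p_r(a)$ be its point with $r$-th coordinate $a$, and put $f_r(a)=F(\mathbf p_r(a))\in\mathbb R^{\hat d}$.

Suppose $\mathbf z,\mathbf z'\in G$ differ only in coordinate $r$, where they take the values $a,a'$. Then $\mathbf z+\mathbf p_r(a')=\mathbf z'+\mathbf p_r(a)$, so
$$F(\mathbf z)-F(\mathbf z')=f_r(a)-f_r(a').$$
It follows that $F(\mathbf z)-\sum_rf_r(z^r)$ is constant on every fiber contained in $G$.

*A global map.* For a learned coordinate $s$, let $T_s$ be the set of $r$ for which $f_r^s$ is nonconstant. The function $F^s$ takes at most $q$ values, so (F1) and (F2) give $|T_s|<q$. Choose a $T_s$-fiber in $G$. On it, $F^s$ agrees with
$$\Phi^s(\mathbf z)=c^s+\sum_rf_r^s(z^r)$$
for some constant $c^s$. The function $\Phi^s$ takes all its values on that fiber, so it maps the whole grid into $\hat A_s$. This defines $\Phi:\mathcal Z\to\hat{\mathcal Z}$.

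Since $u$ and $\hat u$ are affine, there is a constant vector $\mathbf t$ such that
$$\hat u(\Phi(\mathbf z))-u(\mathbf z)-\mathbf t=\sum_r\big[\hat u(F(\mathbf p_r(z^r)))-u(\mathbf p_r(z^r))\big].\tag{7}$$
The right side has norm at most $2d\varepsilon$. Both margins of order $2$ exceed $8d\varepsilon$, so $\Phi$ is a relabeling by Lemma 1.

*The two maps agree.* For $\mathbf z\in G$, put $\mathbf v(\mathbf z)=\mathbf z-\Phi^{-1}(F(\mathbf z))$. By (7) and the definition of $F$,
$$\|W\mathbf v(\mathbf z)-\mathbf t\|\le2\varepsilon+2d\varepsilon\le4d\varepsilon.\tag{8}$$
Any two points of $G$ therefore satisfy $\|W(\mathbf v(\mathbf z)-\mathbf v(\mathbf z'))\|\le8d\varepsilon<\gamma_2(\theta)$. So $\mathbf v$ is constant on $G$.

At $\mathbf p_r(\min A_r)$ we have $v^r\le0$, and at $\mathbf p_r(\max A_r)$ we have $v^r\ge0$. Hence $\mathbf v=0$ and $F=\Phi$ on $G$. Now (8) gives $\|\mathbf t\|\le4d\varepsilon$, and (7) gives accuracy $6d\varepsilon$.

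**Decoding.** In either row, a clean prompt satisfies $\|\tilde{\mathbf u}-\hat u(\Phi(\mathbf z))\|\le\rho+\varepsilon$. Also $\gamma_1(\hat\theta)>\kappa\ge2(\rho+\varepsilon)$. Every other code is therefore strictly farther from $\tilde{\mathbf u}$. ∎

### Proof of Corollary 2

Each coordinate of a vector $\mathbf v$ in Definition 1 has the form $\sum_{a\in A_r}n_aa$ with integers $|n_a|\le H$. So there are at most $(2H+1)^{qd}$ such vectors.

Each of them has a coordinate $r$ with $|v^r|\ge1$. Conditioning on all columns except $\mathbf w_r$ gives $\Pr(\|W\mathbf v\|\le\kappa)\le\kappa^k$. Hence
$$\Pr(\gamma_H(\theta)\le\kappa)\le(2H+1)^{qd}\kappa^k.$$
Substituting the two choices of $H$ and $\kappa$ gives the claim. ∎

### Proof of Proposition 1

Let $\mathbf z$ be uniform on $\{\pm1,\pm3\}^2$. Index the behaviors by $\mathbf c\in\{\pm1\}^2$, with $p(\mathbf c\mid\mathbf z)\propto\exp(\mathbf c^\top\mathbf z)$. The behavior groups are the four quadrants. Passing between adjacent quadrants requires changing one particular coordinate, and changing that coordinate suffices. So both assumptions of Goyal et al. hold.

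The encoder $\hat{\mathbf z}=(3z^1+2z^2,\ z^1-z^2)$ is an invertible linear function of $\mathbf z$, so it attains the minimal cross-entropy. The shift $(2,2)$ joins five of the six pairs of quadrants. Suitable starting points are
$$(-1,1),\quad(1,-1),\quad(-1,-3),\quad(-3,-1),\quad(-1,-1).$$
The shift $(4,-6)$ from $(-1,3)$ joins the sixth pair. The encoder sends these two shifts to $(10,0)$ and $(0,10)$, which are 1-sparse and span $\mathbb R^2$. Its loss (4) is therefore zero.

Under any permutation, nonzero scaling and shift of $\mathbf z$, points in opposite quadrants differ in both coordinates. The grid is finite, so (4) is then strictly positive. ∎

### Proof of Theorem 4

*Part 1.* Take $\mathbf b=0$ and columns $\mathbf w_r$ that are linearly independent over $\mathbb Q$. Let $z^3,\dots,z^d$ be independent uniform bits. Independently of them, let $(z^1,z^2)$ equal each of $(0,0)$, $(1,0)$ and $(0,1)$ with probability $(1-\beta)/3$. With the remaining probability $\beta$, it equals $(1,1)$ in the first instance and $(-1,1)$ in the second. In both instances the log-odds are $W\mathbf z$.

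The first instance has binary concepts $\mathbf z$. The second has binary concepts $(z^1+z^2,z^2,z^3,\dots,z^d)$, with columns $\mathbf w_1,\mathbf w_2-\mathbf w_1,\mathbf w_3,\dots,\mathbf w_d$. All margins are positive in both.

In each instance, every joint value of the first two concepts has mass at least $\beta$. For $|T|=2$, the sum in Assumption 3 is thus at least $\beta$, $2\beta\cdot\frac12$ or $\frac14$, according as $T$ contains two, one or none of these concepts. The sum can only be larger for smaller $T$. So both instances have overlap $\beta$.

Whenever the fourth value occurs, the adversary substitutes the other instance's fourth value with probability $1/2$. The two data distributions then coincide. The number of substitutions is binomial with mean $\beta n/2$, so enforcing the budget $\eta n$ changes each distribution by $o(1)$ in total variation.

Identification with accuracy $0$ implies $\hat u(\hat{\mathcal Z})=u(\mathcal Z)$. The vector $\mathbf w_2-\mathbf w_1$ belongs to this set only in the second instance. No output is correct for both instances, so the two success probabilities sum to at most $1+o(1)$.

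*Part 2.* Choose $\mathbf v\ne0$ orthogonal to all $\mathbf z_i-\mathbf z_1$. For every $\mathbf a\in\mathbb R^k$, the parameters $W+\mathbf a\mathbf v^\top$ and $\mathbf b-\mathbf a\mathbf v^\top\mathbf z_1$ give the same log-odds on the data.

*Part 3.* Code the concepts as $0$ and $1$. Each log-odds coordinate lies in an interval of length $d$, so there are at most $(d/(2\varepsilon)+2)^k$ rounded observations. For any fixed value of its internal randomness, a rule is correct on at most this many of the $2^d$ equally likely concept vectors. ∎

### Proof of Proposition 2

Sufficiency follows from the proof of Theorem 2. For necessity, rescale the alphabets to $\{0,1\}$. All margins are then positive exactly when the columns are linearly independent over $\mathbb Q$. Additive functions on the cube are affine.

Suppose first that $S$ does not affinely span $\mathbb R^d$. Then some coordinate satisfies $z^r=c_0+\sum_{s\ne r}c_sz^s$ on $S$, with rational coefficients. Eliminating it gives a feasible model with the rationally independent columns $\mathbf w_s+c_s\mathbf w_r$. So every solution has fewer than $d$ concepts.

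Now suppose that $S$ spans but is not faithful. Some affine $f$ takes at most two values on $S$ and a further value on the cube. Since $S$ spans, $f$ is not constant on $S$, and we may normalize it so that $f(S)=\{0,1\}$. Its coefficients are then rational. It does not agree on $S$ with any $z^r$ or $1-z^r$, because such agreement would extend to the whole cube.

Choose a coordinate on which $f$ depends and replace it by $f$. This is an invertible rational affine change of variables. It gives a feasible model of size $2^d$ whose codes are not a relabeling of the true ones. Either this model is a solution, or every solution has fewer than $d$ concepts. In both cases some solution fails to identify the concepts. ∎
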